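# Irreducible Total Least Squares Core Problems with Prescribed Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The core problem of a linear approximation problem $AX\approx B$ splits into irreducible components, which can be computed from its entries. We ask what the singular values of $A$ and $[B\mid A]$ alone imply about this splitting. We show that real or complex core problems with $d$ right-hand sides are classified, up to unitary transformations of the rows and of the columns of $A$, by step functions whose values are subspaces of a $d$-dimensional space. The jumps of the step function record both lists of singular values, and its reducing subspaces give the components. From this classification we obtain a closed formula for the least number of irreducible components of a core problem with prescribed singular values. The formula depends only on the multiplicities, is the same over $\mathbb R$ and $\mathbb C$, and is attained almost everywhere. In particular, the existence of an irreducible core problem is decided by one inequality, apart from one exceptional family. Finally, when $A$ has $n$ columns and the $n$th and $(n+1)$st singular values of $[B\mid A]$ differ, we determine exactly for which singular values every irreducible core problem has a total least squares solution.

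## 1. Introduction

We study the linear approximation problem
$$AX\approx B,\qquad A\in\mathbb F^{m\times n},\quad B\in\mathbb F^{m\times d},\quad \mathbb F\in\{\mathbb R,\mathbb C\}.$$
When both matrices are subject to error, it is commonly posed as a total least squares (TLS) problem. The classical analysis uses the singular values $\sigma_1\ge\dots\ge\sigma_{n+d}$ of $[B\mid A]$, padded with zeros if necessary, and the singular values $\sigma'_1\ge\dots\ge\sigma'_n$ of $A$. For example, the Golub–Van Loan condition $\sigma'_n>\sigma_{n+1}$ guarantees a TLS solution [4, 18].

Paige and Strakoš [15] showed how to remove the redundant part of the data when $d=1$, leaving a *core problem*. This was extended to several right-hand sides in [7]. For $d\ge2$ a core problem can lack a TLS solution, and it can be a direct sum of smaller core problems [6]. Its solvability classes, and the existence of irreducible problems in them, are discussed in [8]. Yu and Jing [20] and Yu, Carpentieri and Jing [19] developed procedures that find the irreducible components. The latter paper treats multiple singular values and identifies the outcome with the simultaneous singular value decomposition of Maehara and Murota [12].

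In [19], multiple singular values make the components harder to find. We ask whether they can also force components to exist: *given the singular values of $A$ and $[B\mid A]$, how few irreducible components can a core problem have?* To our knowledge, this question has not been considered.

The paper makes three contributions, each over both fields.

(i) We parametrize all core problems by subspace-valued step functions, from which both lists of singular values and the components can be read off (Theorem 3.5).

(ii) We determine the least number of irreducible components for every pair of lists that belongs to a core problem (Theorem 4.6). Let $\rho_1,\dots,\rho_l$ and $r_1,\dots,r_k$ be the multiplicities in the lists of $[B\mid A]$ and $A$, and let $d\ge2$. An irreducible core problem exists exactly when the $k+1$ largest of the numbers
$$\rho_1,\dots,\rho_l,\ d-r_1,\dots,d-r_k \tag{1.1}$$
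have sum at most $kd$, with one exception. None exists if $d\ge4$, four multiplicities equal $d/2$, and all others equal $d$.

(iii) Assuming $\sigma_n>\sigma_{n+1}$, we find all lists for which irreducible core problems exist and are all TLS solvable. Besides the lists with $\sigma'_n\ge\sigma_{n+1}$, there are exactly two families (Theorem 5.2).

Several earlier results are related. For $d=1$, contribution (i) amounts to the classical theorem that two interlacing spectra determine a Jacobi matrix [9]. Block Jacobi matrices are parametrized in [1] by one spectrum and matrix residues, which leaves the second spectrum implicit. Fan and Pall [3] determined the possible spectra of a Hermitian matrix and a principal submatrix. Over $\mathbb C$, a correspondence of the kind in (i) is suggested by Magyar's realization of skew Schur modules on configurations of subspaces [13], together with the Kempf–Ness theorem [10, 11]. Here we give an explicit map and a direct proof, valid for arbitrary spectra and also over $\mathbb R$.

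The existence of irreducible tuples of matrices with prescribed spectra is the Deligne–Simpson problem. Simpson [17] gave a numerical criterion when one matrix has simple spectrum and the eigenvalues are generic, and Hermitian tuples are linked to stability of quiver representations in [2]. In our setting the singular values need not be generic, and those of $B$ are not prescribed. The arguments of Section 4 are modelled on Ramanujam's connectedness lemma [16] and the Zariski decomposition [21] for algebraic surfaces, although they use no result from that theory.

### 1.1. Main ideas and roadmap

*The profile.* For a threshold $t$, add the right singular subspace of $[B\mid A]$ below $t$ to that of $A$ above $t$, and intersect the sum with the coordinates of $B$. This gives a subspace $\mathcal V(t)\subseteq\mathbb F^d$. A trace inequality shows that $\mathcal V$ determines the core problem. Invariance of domain shows that it can be prescribed freely, subject to one rank condition.

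*A dimension count.* Once the singular values are fixed, the profile is a chain of subspaces of prescribed dimensions. The codimension of the chains that split in a given way is controlled by a bilinear form in the multiplicities. A sum-of-squares identity for this form identifies the splittings that cannot be avoided.

*Solvability.* If $\sigma_n>\sigma_{n+1}>\sigma'_n$, the chains that fail the solvability test form a hypersurface. Irreducibility can imply solvability only if some splitting has codimension one, and we classify the relevant splittings.

Section 2 fixes the notation. Section 3 establishes the parametrization, Section 4 counts components, and Section 5 treats solvability. Section 6 concludes the paper.

## 2. Preliminaries

### 2.1. Notation and Conventions

For $\mathbb F=\mathbb R$, "unitary" means orthogonal. A subspace *reduces* a family of subspaces if it is invariant under the orthogonal projectors onto all of them. In particular, a subspace that is comparable by inclusion with every member reduces the family. The family is *irreducible* if it has no nonzero proper reducing subspace. By the theory of principal angles, a pair of subspaces is an orthogonal sum of pairs in spaces of dimension at most two [5].

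Put $\kappa=\dim_{\mathbb R}\mathbb F$. The dimension of a semialgebraic set means its real dimension divided by $\kappa$, unless stated otherwise. *Almost every* means outside a semialgebraic subset of smaller dimension. We use two standard facts. Semialgebraic maps do not increase dimension. On a connected real algebraic manifold, a lower bound on the rank of a matrix of regular functions holds almost everywhere if it holds at one point.

### 2.2. TLS Problem and Core Problem in $\mathbb F$

The TLS problem is to minimize $\|[G\mid E]\|_F$ subject to $(A+E)X=B+G$. It is *solvable* if the minimum is attained. We define core problems by their characteristic properties [6, 7].

**Definition 2.1 (Core Problem).** Let $d\ge1$ and $n\ge0$. Let $U_1,\dots,U_k$ be orthonormal bases of the left singular subspaces of $A$ for its distinct nonzero singular values, and let $U_{k+1}$ be one of $\mathcal N(A^*)$. Then $[B\mid A]$ is a *core problem* if $A$ and $B$ have full column rank and every $U_j^*B$ has full row rank.

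**Definition 2.2 (Components).** A *reduced structure* is an identity
$$P^*[BR\mid AQ]=\big[\operatorname{diag}(B^{(1)},\dots,B^{(s)})\mid\operatorname{diag}(A^{(1)},\dots,A^{(s)})\big]$$
with $P,Q,R$ unitary over $\mathbb F$. The blocks $[B^{(i)}\mid A^{(i)}]$ are its *components*, and $A^{(i)}$ may have no columns. The core problem is *irreducible* if $s=1$ in every reduced structure.

The number and sizes of the irreducible components are uniquely determined [12, 19].

Write $\mathbb F^{d+n}=\mathcal Y\oplus\mathcal X$, where $\mathcal Y=\mathbb F^d$ and $\mathcal X=\mathbb F^n$ correspond to the columns of $B$ and $A$. Put $M=[B\mid A]^*[B\mid A]$, with trailing block $N=A^*A$.

**Lemma 2.3.** *Core problems, up to a unitary left factor, correspond bijectively to the positive semidefinite matrices $M$ such that*

- (G1) *no eigenvector of $M$ lies in $\mathcal X$;*
- (G2) *$\mathcal N(M)\cap\mathcal Y=0$.*

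*Proof.* The condition on $U_{k+1}^*B$ says that $[B\mid A]$ has full row rank. Such a factor of $M$ exists and is unique up to a unitary left factor. Condition (G2) says that $B$ has full column rank. A nonzero $x\in\mathcal X$ is an eigenvector of $M$ exactly when $A^*Ax=\lambda x$ and $B^*Ax=0$. For $\lambda=0$ this means $Ax=0$. For $\lambda>0$ it means that $Ax$ is a left singular vector of $A$ orthogonal to $\mathcal R(B)$. Thus (G1) is equivalent to the remaining conditions. ∎

Consequently, components and direct sums of core problems are core problems, and every component has at least one right-hand side.

### 2.3. Zigzags of Subspaces

**Definition 2.4 (Zigzag).** Let each of the steps $1,\dots,s$ be labelled *rising* or *falling*. A *zigzag* in $\mathbb F^a$ is a sequence of subspaces $0=\mathcal V_0,\mathcal V_1,\dots,\mathcal V_s=\mathbb F^a$ with $\mathcal V_{j-1}\subseteq\mathcal V_j$ at rising steps and $\mathcal V_{j-1}\supseteq\mathcal V_j$ at falling steps. The *size* of step $j$ is $m_j=|\dim\mathcal V_j-\dim\mathcal V_{j-1}|$.

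**Lemma 2.5.** *The zigzags with given labels and sizes, if any exist, form a compact connected manifold of dimension $\frac12\sum_jm_j(a-m_j)$.*

*Proof.* Choosing the subspaces in order exhibits the set as an iterated Grassmann bundle. A step of size $m$ from dimension $\xi$ to $\xi'$ has a fibre of dimension $m(a-\xi')$ if it rises and $m\xi'$ if it falls. In both cases this equals
$$\tfrac12m(a-m)+\tfrac12\xi'(a-\xi')-\tfrac12\xi(a-\xi).$$
The last two terms telescope to zero. ∎

## 3. The Profile of a Core Problem

In this section $M$ is any positive semidefinite matrix on $\mathcal Y\oplus\mathcal X$, with trailing block $N$. The numbers $\sigma_i$ and $\sigma_i'$ are the square roots of the eigenvalues of $M$ and $N$.

### 3.1. Definition and Structure

**Definition 3.1 (Profile).** For $t\in\mathbb R$, let $\mathcal L(t)$ be spanned by the eigenvectors of $M$ with $\sigma_i\le t$. Let $\mathcal D(t)\subseteq\mathcal X$ be spanned by the eigenvectors of $N$ with $\sigma_i'>t$. The *profile* of $M$ is
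$$\mathcal V(t)=\mathcal Y\cap\big(\mathcal L(t)+\mathcal D(t)\big).$$

By a *step function* we mean a right-continuous, piecewise constant map from $\mathbb R$ to the subspaces of $\mathbb F^d$, with finitely many jumps, that equals $0$ for $t<0$ and $\mathbb F^d$ for large $t$. Every profile is a step function. We denote left limits by $t-$ and put $\mathcal I(t)=\mathcal V(t-)\cap\mathcal V(t)$.

**Lemma 3.2.**

1. *We have $\mathcal L(t)\cap\mathcal D(t)=0$ and $\mathcal L(t)+\mathcal D(t)+\mathcal Y=\mathbb F^{d+n}$. Hence the equation $y=\ell_ty-x_ty$ defines linear maps $\ell_t:\mathcal V(t)\to\mathcal L(t)$ and $x_t:\mathcal V(t)\to\mathcal D(t)$.*
2. *If* (G1) *holds, then $\ell_t=\ell_{t-}$ and $x_t=x_{t-}$ on $\mathcal I(t)$, and $\ell_t$ and $x_{t-}$ induce isomorphisms*
$$\mathcal V(t)/\mathcal I(t)\cong\mathcal L(t)/\mathcal L(t-),\qquad \mathcal V(t-)/\mathcal I(t)\cong\mathcal D(t-)/\mathcal D(t).$$

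*Proof.* We may assume $t\ge0$. For (1), a nonzero vector in $\mathcal L(t)\cap\mathcal D(t)$ would have Rayleigh quotient both at most $t^2$ and greater than $t^2$. The same applies to a nonzero vector of $\mathcal X$ orthogonal to $\mathcal L(t)$ and $\mathcal D(t)$. It follows that
$$\dim\mathcal V(t)=\#\{i:\sigma_i\le t\}-\#\{i:\sigma'_i\le t\}. \tag{3.1}$$

For (2), a nonzero vector in $\mathcal L(t)\cap\mathcal D(t-)$ has Rayleigh quotient exactly $t^2$. Since it lies in $\mathcal L(t)$, it is an eigenvector of $M$, contrary to (G1). Likewise, no nonzero vector of $\mathcal X$ is orthogonal to both $\mathcal L(t-)$ and $\mathcal D(t)$.

For $y\in\mathcal I(t)$ we now have
$$\ell_ty-\ell_{t-}y=x_ty-x_{t-}y\in\mathcal L(t)\cap\mathcal D(t-)=0.$$
Therefore $\mathcal I(t)=\mathcal Y\cap(\mathcal L(t-)\oplus\mathcal D(t))$. The two intersected spaces span $\mathbb F^{d+n}$, so
$$\dim\mathcal I(t)=\#\{i:\sigma_i<t\}-\#\{i:\sigma'_i\le t\}. \tag{3.2}$$
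If $\ell_ty\in\mathcal L(t-)$, or if $x_{t-}y\in\mathcal D(t)$, then $y\in\mathcal I(t)$. Both induced maps are thus injective. By (3.1) and (3.2) they are bijective. ∎

In particular, under (G1),
$$\mathcal L(t)=\sum_{s\le t}\ell_s\mathcal V(s),\qquad \mathcal D(t)=\sum_{s\ge t}x_s\mathcal V(s). \tag{3.3}$$

### 3.2. Uniqueness and Existence

**Lemma 3.3.** *If $M$ and $\tilde M$ satisfy* (G1) *and have the same profile, then $\tilde M=(I\oplus Q)M(I\oplus Q)^*$ for a unitary $Q$.*

*Proof.* By Lemma 3.2(2), the two matrices have the same lists $\sigma$ and $\sigma'$, and hence the same order.

Let $t_1<\dots<t_s$ be the jumps, and choose a complement $\mathcal C_i$ of $\mathcal I(t_i)$ in $\mathcal V(t_i)$. Then $\mathbb F^{d+n}$ is the direct sum of the spaces $\ell_{t_i}\mathcal C_i$, and also of the spaces $\tilde\ell_{t_i}\mathcal C_i$. Define an invertible $T$ by $T\ell_{t_i}=\tilde\ell_{t_i}$ on $\mathcal C_i$. Induction on $i$, using $\ell_t=\ell_{t-}$ on $\mathcal I(t)$, gives $T\ell_t=\tilde\ell_t$ on $\mathcal V(t)$ for all $t$.

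For large $t$, both $\ell_t$ and $\tilde\ell_t$ are the inclusion of $\mathcal Y$. So $T$ fixes $\mathcal Y$ pointwise, and $Tx_t=\tilde x_t$ for all $t$. By (3.3),
$$T\mathcal L(t)=\tilde{\mathcal L}(t),\qquad T\mathcal D(t)=\tilde{\mathcal D}(t).$$
Taking $t<0$ shows that $T=I\oplus T_0$.

Let $v_i$ and $\tilde v_i$ be orthonormal eigenvectors of $M$ and $\tilde M$. Since $\tilde v_i^*Tv_j=0$ whenever $\sigma_i>\sigma_j$,
$$\delta:=\operatorname{tr}(T^*\tilde MT)-\operatorname{tr}(TMT^*)=\sum_{i,j}(\sigma_i^2-\sigma_j^2)\,|\tilde v_i^*Tv_j|^2\le0 .$$
The spaces $\mathcal D(t)$ belong to the large eigenvalues of $N$, so the same computation gives
$$\delta_0:=\operatorname{tr}(T_0^*\tilde NT_0)-\operatorname{tr}(T_0NT_0^*)\ge0 .$$
But $\delta-\delta_0=(\operatorname{tr}\tilde M-\operatorname{tr}\tilde N)-(\operatorname{tr}M-\operatorname{tr}N)=0$. Hence every term of $\delta$ vanishes, which means $\tilde MT=TM$. Then $T^*T$ commutes with $M$, and the unitary matrix $T(T^*T)^{-1/2}=I\oplus Q$ also intertwines $M$ and $\tilde M$. ∎

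**Lemma 3.4.** *Every step function is the profile of a positive semidefinite matrix satisfying* (G1).

*Proof.* Call a step function *simple* if its jumps are at positive points and its successive values form a zigzag with all sizes equal to one.

*Simple step functions.* Fix the positions $\sigma_i$ of the $n+d$ rising jumps and the positions $\sigma'_i$ of the $n$ falling jumps. By Lemma 2.5, the corresponding step functions form a connected manifold $Z$ of real dimension $\kappa(2n+d)(d-1)/2$.

Let $\mathcal M$ be the compact set of Hermitian matrices over $\mathbb F$ with eigenvalues $\sigma_i^2$ and trailing block $\operatorname{diag}(\sigma_i'^2)$. Since $0\le\dim\mathcal V(t)\le d$, we have $\sigma_i\ge\sigma'_i\ge\sigma_{i+d}$. By the Fan–Pall theorem [3], these inequalities imply that $\mathcal M$ is nonempty. Every $M\in\mathcal M$ satisfies (G1), because the two lists are disjoint.

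If a matrix $0\oplus S$ commutes with such an $M$, its range is an $M$-invariant subspace of $\mathcal X$, so $S=0$. This has two consequences.

First, the map $M\mapsto N$ on the manifold of Hermitian matrices with eigenvalues $\sigma_i^2$ is a submersion along $\mathcal M$. Indeed, the tangent vectors are $KM-MK$ with $K^*=-K$, and a Hermitian matrix $0\oplus S$ orthogonal to all of them commutes with $M$. Second, the group of matrices $I\oplus Q$ with $Q$ diagonal and unitary acts freely on $\mathcal M$ by conjugation.

The quotient is therefore a compact manifold without boundary, of real dimension
$$\kappa\binom{n+d}{2}-n-\kappa\binom n2-(\kappa-1)n=\frac{\kappa(2n+d)(d-1)}2 .$$
The profile maps this quotient into $Z$. The map is continuous by Lemma 3.2(1). It is injective by Lemma 3.3, since a unitary matrix commuting with $\operatorname{diag}(\sigma_i'^2)$ is diagonal. Its image is open by invariance of domain and closed by compactness, so it is all of $Z$.

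*General step functions.* Replace each jump $t_i$ of $\mathcal V$ by jumps of size one in $(t_i,t_i+\varepsilon)$, descending to $\mathcal I(t_i)$ and then ascending to $\mathcal V(t_i)$. The result is the profile of a matrix $M_\varepsilon$. These matrices are bounded and have a fixed order, so a subsequence converges to some $M$ as $\varepsilon\to0$.

If $t$ is not a jump, the spaces $\mathcal L(t)$ and $\mathcal D(t)$ of $M_\varepsilon$ converge to those of $M$. By Lemma 3.2(1), the profiles at $t$ converge as well. With right-continuity, this shows that $M$ has profile $\mathcal V$.

Finally, suppose that $M$ has an eigenvector $x\in\mathcal X$. For each $t$, it belongs to one of $\mathcal L(t)$, $\mathcal D(t)$ and is orthogonal to the other. Restricting $M$ to $x^\perp$ therefore leaves the profile unchanged. After finitely many such restrictions, (G1) holds. ∎

### 3.3. Parametrization of Core Problems

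**Theorem 3.5.**

1. *The profile is a bijection from the core problems with $d$ right-hand sides, up to transformations $[B\mid A]\mapsto P^*[B\mid AQ]$ with $P,Q$ unitary, onto the step functions with $\bigcap_{t\ge0}\mathcal V(t)=0$.*
2. *The multiplicity of $t$ among the $\sigma_i$ is $\dim\mathcal V(t)/\mathcal I(t)$. Its multiplicity among the $\sigma'_i$ is $\dim\mathcal V(t-)/\mathcal I(t)$.*
3. *A partitioned unitary matrix $R=[R_1,\dots,R_s]$ occurs in a reduced structure if and only if every $\mathcal R(R_i)$ reduces the profile.*

*Proof.* Under (G1) we have $\mathcal N(M)\cap\mathcal Y=\bigcap_{t\ge0}\mathcal V(t)$. The inclusion $\subseteq$ is clear. Conversely, for $y$ in the intersection, $\ell_ty$ is constant on $t\ge0$ by Lemma 3.2(2) and equals $y$ for large $t$, so $y\in\mathcal L(0)$. Now (1) follows from Lemmas 2.3, 3.3 and 3.4, and (2) follows from Lemma 3.2(2).

For (3), the profile of $P^*[BR\mid AQ]$ is $R^*\mathcal V$, and the profile of a direct sum is the direct sum of the profiles. This proves necessity. Conversely, if every $\mathcal R(R_i)$ reduces $\mathcal V$, then by (1) each $R_i^*\mathcal V$ is the profile of a core problem. The direct sum of these problems has profile $R^*\mathcal V$, so it equals $P^*[BR\mid AQ]$ for suitable $P$ and $Q$. ∎

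**Corollary 3.6.** *Two nonnegative lists are the singular values of a core problem if and only if*
$$\sigma_i>\sigma_i'>\sigma_{i+d}\quad(i=1,\dots,n),\qquad \sigma_d>0. \tag{3.4}$$
*In that case they belong to a core problem with $d$ components.*

*Proof.* At $t=\sigma_i'$, the bounds $\dim\mathcal I(t)\ge0$ and $\dim(\mathcal V(t-)+\mathcal V(t))\le d$ give the strict inequalities, by (3.1) and (3.2). Also $\sigma_d>0$, since $B$ has rank $d$. Conversely, for $i=1,\dots,d$, the chain $\sigma_i>\sigma'_i>\sigma_{i+d}>\sigma'_{i+d}>\cdots$ lists the jumps of a step function in $\mathbb F^1$ to which Theorem 3.5(1) applies. Take the direct sum. ∎

**Remark 3.7.** For $d\ge2$, the two lists can therefore never certify irreducibility. The next section determines when they exclude it.

## 4. Irreducible Components for Prescribed Singular Values

From now on we fix lists satisfying (3.4), with multiplicities $\rho_1,\dots,\rho_l$ and $r_1,\dots,r_k$.

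### 4.1. Types

Introduce a rising step for each distinct $\sigma_i$ and a falling step for each distinct $\sigma_i'$. Order these $k+l$ steps by increasing value, putting the rising step first at a common value $t$. The successive values of a profile then form a zigzag, once $\mathcal V(t-)+\mathcal V(t)$ is inserted at each common value. Its step sizes are the multiplicities, and its reducing subspaces are those of the profile.

By Theorem 3.5, a zigzag with these sizes comes from a core problem exactly when

- (Z1) $\mathcal V_j=\mathcal V_{j-1}+\mathcal V_{j+1}$ whenever steps $j$ and $j+1$ belong to the same value;
- (Z2) $\bigcap_{j\ge1}\mathcal V_j=0$ if $\sigma_{n+d}=0$.

These are lower bounds on ranks, so by Corollary 3.6 they hold almost everywhere. "Almost every core problem" refers to this parametrization.

To describe components, we consider zigzags with the same $k+l$ labels in any $\mathbb F^a$, $a\ge1$, allowing steps of size zero. Let $\Pi_j$ be the orthogonal projector onto $\mathcal V_j$. Put $F_j=\Pi_j-\Pi_{j-1}$ at rising steps and $F_j=I+\Pi_j-\Pi_{j-1}$ at falling steps. Each $F_j$ is an orthogonal projector, and
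$$F_1+\dots+F_{k+l}=(k+1)I. \tag{4.1}$$

**Definition 4.1 (Type).** The *type* of a zigzag is the vector $\alpha=(a;w_1,\dots,w_{k+l})$, with *weights* $w_j=\operatorname{rank}F_j$. We also write $a=d_\alpha$ and $w=w^\alpha$. The manifold of zigzags of type $\alpha$ is denoted by $Z(\alpha)$. A *splitting* of $\alpha$ is a representation $\alpha=\beta+\gamma$ as a sum of two types.

Types add under orthogonal sums, and they satisfy $0\le w_j\le a$ and $\sum_jw_j=(k+1)a$. The weights of a core problem with the given lists are the numbers (1.1). Define the integral bilinear form
$$\beta\cdot\gamma=k\,d_\beta d_\gamma-\sum_jw_j^\beta w_j^\gamma,\qquad \beta^2=\beta\cdot\beta .$$
Lemma 2.5 and a direct expansion give
$$\dim Z(\alpha)=\tfrac12(\alpha^2+d_\alpha^2), \tag{4.2}$$
$$\frac{2\,\beta\cdot\gamma}{d_\beta d_\gamma}=\frac{\beta^2}{d_\beta^2}+\frac{\gamma^2}{d_\gamma^2}+\Big\|\frac{w^\beta}{d_\beta}-\frac{w^\gamma}{d_\gamma}\Big\|_2^2 . \tag{4.3}$$

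**Lemma 4.2.** *Let $\alpha=\beta_1+\dots+\beta_s$ be a sum of types. The orthogonal sums of zigzags of types $\beta_1,\dots,\beta_s$ form the image in $Z(\alpha)$ of a bundle with fibre $\prod_iZ(\beta_i)$ and total dimension*
$$\dim Z(\alpha)-\sum_{i<j}\beta_i\cdot\beta_j.$$

*Proof.* The base is the manifold of orthogonal decompositions into subspaces of dimensions $d_{\beta_i}$. It has dimension $\sum_{i<j}d_{\beta_i}d_{\beta_j}$. Now apply (4.2). ∎

Throughout, $J$ denotes a set of $k+1$ steps. Let $\mathbf 1_J$ be its indicator vector, and put
$$e_J=(1;\mathbf 1_J),\qquad c_J(\alpha)=-\alpha\cdot e_J=\sum_{j\in J}w_j-ka .$$
Every type with $a=1$ has the form $e_J$. We have $e_J\cdot e_{J'}=k-|J\cap J'|$, and in particular $e_J^2=-1$.

**Lemma 4.3.** *Every zigzag of type $\alpha$ has an orthogonal summand that consists of $c_J(\alpha)$ zigzags of type $e_J$ for each $J$ with $c_J(\alpha)>0$.*

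*Proof.* The space $\mathcal E_J=\bigcap_{j\in J}\mathcal R(F_j)$ has dimension at least $\sum_{j\in J}w_j-ka=c_J(\alpha)$. By (4.1) and positivity, every $F_j$ with $j\notin J$ vanishes on it. The spaces $\mathcal E_J$ are thus mutually orthogonal joint eigenspaces of the $F_j$, and hence of the $\Pi_j$. Each line in $\mathcal E_J$ reduces the zigzag and carries the type $e_J$. ∎

### 4.2. Irreducible Types

We call a type $\alpha=(a;w)$

- *balanced* if $c_J(\alpha)\le0$ for every $J$;
- *exceptional* if four weights equal $a/2$ and all others equal $0$ or $a$;
- *connected* if $\beta\cdot\gamma\ge1$ for every splitting $\alpha=\beta+\gamma$.

**Lemma 4.4.**

1. *If $\alpha$ is balanced, then $\alpha\cdot\beta\ge0$ for every type $\beta$. If also $\alpha^2=0$, then $\alpha$ is exceptional.*
2. *If $\alpha$ is exceptional, every zigzag of type $\alpha$ is an orthogonal sum of zigzags of dimension at most two. Almost every one has no summand of dimension one, even over $\mathbb C$.*

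*Proof.* For (1), the polytope $\Delta=\{p\in[0,1]^{k+l}:\sum_j p_j=k+1\}$ has vertices $\mathbf 1_J$. Put $\bar w=w/a$. Since $\alpha$ is balanced, $\bar w^Tp\le k$ on $\Delta$. Taking $p=w^\beta/d_\beta$ gives $\alpha\cdot\beta\ge0$.

If $\alpha^2=0$, this linear function attains its maximum at $p=\bar w$. Moving a small amount of mass between two coordinates of $\bar w$ in $(0,1)$ shows that they are equal. Let there be $u$ such coordinates. Their sum is an integer $v$, and
$$1=\sum_j\bar w_j(1-\bar w_j)=\frac{v(u-v)}u .$$
Thus $(v-1)(u-v-1)=1$, so $v=2$ and $u=4$.

For (2), every $\mathcal V_j$ has dimension $0$, $a/2$ or $a$. Each of the four steps of size $a/2$ enters or leaves the middle dimension. The zigzag is therefore given by an arbitrary pair of subspaces of dimension $a/2$, which proves the first assertion. A summand of dimension one requires that one subspace or its orthogonal complement meet the other or its orthogonal complement nontrivially. For almost every pair this does not happen, and the same is then true after complexification. ∎

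**Proposition 4.5.** *For a type $\alpha=(a;w)$, the following statements are equivalent.*

(i) *Some zigzag of type $\alpha$ over $\mathbb F$ is irreducible.*

(ii) *Either $a=1$, or $\alpha$ is balanced and is not an exceptional type with $a>2$.*

(iii) *The type $\alpha$ is connected.*

(iv) *Almost every zigzag of type $\alpha$ over $\mathbb F$ is irreducible.*

*If they hold, almost every real zigzag of type $\alpha$ is also irreducible over $\mathbb C$.*

*Proof.* (i)⇒(ii) follows from Lemmas 4.3 and 4.4(2).

(ii)⇒(iii). Suppose that a splitting has $\beta\cdot\gamma\le0$. Then $\beta^2=\alpha\cdot\beta-\beta\cdot\gamma\ge0$ by Lemma 4.4(1), and likewise $\gamma^2\ge0$. By (4.3), $\beta^2=\gamma^2=\beta\cdot\gamma=0$. Hence $\alpha^2=0$, so $\alpha$ is exceptional and $a=2$. But then $\beta$ has the form $e_J$ and $\beta^2=-1$, a contradiction.

(iii)⇒(iv) follows from Lemma 4.2, since there are finitely many splittings. The implication (iv)⇒(i) is trivial.

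For the last assertion, let a real zigzag be irreducible over $\mathbb R$ but not over $\mathbb C$. The real commutant of the $\Pi_j$ is closed under transposition. It contains a nonscalar matrix, while its symmetric elements are scalar. It therefore contains a matrix $\Omega$ with $\Omega^T=-\Omega$ and $\Omega^2=-I$.

Such matrices form a manifold of dimension $a^2/4-a/2$. The zigzags invariant under a given $\Omega$ are complex zigzags in $\mathbb C^{a/2}$ with halved sizes. By Lemma 2.5 they have real dimension $\frac12\dim Z(\alpha)$. Since $\alpha^2\ge0$, formula (4.2) gives $a^2/4\le\frac12\dim Z(\alpha)$. The total dimension is thus less than $\dim Z(\alpha)$. ∎

### 4.3. The Least Number of Components

Let $\alpha=(d;w)$ now be the type with weights (1.1). Put $c_J^+=\max\{0,\ \sum_{j\in J}w_j-kd\}$ and
$$\nu=\sum_Jc_J^+,\qquad \hat\alpha=\alpha-\sum_Jc_J^+e_J,\qquad
g=\begin{cases}d&\text{if }\nu=d,\\ (d+\nu)/2&\text{if }\nu<d\text{ and }\hat\alpha\text{ is exceptional},\\ \nu+1&\text{otherwise.}\end{cases}$$

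**Theorem 4.6.** *Let the two lists satisfy* (3.4). *Every core problem over $\mathbb F$ with these singular values has at least $g$ irreducible components, and at least $\nu$ of them have a single right-hand side.*

*Almost every such problem has exactly $g$ irreducible components. Besides the $\nu$ components above, it has $(d-\nu)/2$ components with two right-hand sides in the second case, and one component with $d-\nu$ right-hand sides in the third. For almost every real problem, these components remain irreducible over $\mathbb C$.*

*Proof.* By Lemma 4.3, every zigzag of type $\alpha$ has $\nu$ summands of dimension one. We may assume $\nu<d$. Their complement then has type $\hat\alpha$, and we claim that $\hat\alpha$ is balanced.

For any type $\beta$ and any $J,J'$ with $|J\cap J'|\le k-1$,
$$c_J(\beta)+c_{J'}(\beta)=\sum_{j\in J\cap J'}w^\beta_j+\sum_{j\in J\cup J'}w^\beta_j-2kd_\beta\le\big((k-1)+(k+1)-2k\big)d_\beta=0. \tag{4.4}$$
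Call $J$ *active* if $c_J^+>0$. By (4.4), distinct active sets share $k$ steps, so $e_J\cdot e_{J'}=0$. Consequently $\hat\alpha\cdot e_J=0$ for every active $J$.

Let $J'$ be inactive. If it shares $k$ steps with every active set, then $c_{J'}(\hat\alpha)=c_{J'}(\alpha)\le0$. Otherwise, (4.4) applies to $\hat\alpha$, $J'$ and some active $J$, and again gives $c_{J'}(\hat\alpha)\le0$. This proves the claim.

The lower bound now follows from Lemma 4.4(2) and Theorem 3.5(3). By Lemma 4.4(2) and Proposition 4.5, almost every zigzag of type $\hat\alpha$ has the stated components.

It remains to pass from $Z(\hat\alpha)$ to $Z(\alpha)$. Apply Lemma 4.2 to $\alpha=\hat\alpha+\sum_J c_J^+e_J$, where $J$ runs over the active sets. All mutual products vanish, so the bundle has dimension $\dim Z(\alpha)$. It maps onto $Z(\alpha)$ by Lemma 4.3. The points at which the summand of type $\hat\alpha$ lacks the stated components form a subset of smaller dimension, and so do their images. ∎

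For the weights (1.1), a weight equals $0$ or $d$ exactly when the corresponding multiplicity is $d$. Proposition 4.5 therefore gives the following criterion.

**Corollary 4.7.** *Let $d\ge2$ and assume* (3.4). *An irreducible core problem over $\mathbb F$ with these singular values exists if and only if both of the following hold.*

1. *The $k+1$ largest of the numbers* (1.1) *have sum at most $kd$.*
2. *It is not the case that $d\ge4$, four of the multiplicities $\rho_i,r_j$ equal $d/2$, and all others equal $d$.*

**Remark 4.8.** If $\max_i\rho_i+\max_jr_j\le d$, condition 1 reads $\max_i\rho_i\le n$. For $d=2$, the criterion says that at least four multiplicities equal one. A particular real problem may split further over $\mathbb C$, as the examples in [19] show, but the least number of components does not depend on the field.

**Example 4.9.** Let $d=5$, $n=6$, and
$$\sigma=(8,7,6,3,3,3,3,1,1,1,1),\qquad \sigma'=(5,4,2,2,2,2).$$
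Every multiplicity is smaller than both $d$ and $n$. Here $k=3$ and $w=(4,1,4,4,4,1,1,1)$. The four largest weights have sum $16>15$, so $\nu=1$ and $\hat\alpha=(4;3,1,3,3,3,1,1,1)$. Every core problem with these singular values has a component with lists $(3,1)$ and $(2)$. For almost every one, the rest is irreducible.

## 5. TLS Solvability of Irreducible Core Problems

In this section we assume $n\ge1$ and $\sigma_n>\sigma_{n+1}$. Let $q$ be the rising step that belongs to $\sigma_{n+1}$, and call the rising steps $j\le q$ *low*. For a type $\beta$, let $p(\beta)$ be the sum of its low weights, so that $p(\alpha)=d$. For a zigzag, put
$$\mathcal W=\mathcal V_1+\dots+\mathcal V_q .$$
The classical solvability test [4, 18] takes the following form.

**Lemma 5.1.** *A core problem is TLS solvable if and only if $\mathcal W=\mathbb F^d$.*

*Proof.* For fixed $X$, the least squared correction is $\operatorname{tr}(M\Pi)$, where $\Pi$ is the orthogonal projector onto the range of $\left[\begin{smallmatrix}-I\\X\end{smallmatrix}\right]$. These ranges are the $d$-dimensional subspaces that project onto $\mathcal Y$, and they are dense among all $d$-dimensional subspaces. By Ky Fan's minimum principle [14] and the gap, the unique minimizer among all such subspaces is $\mathcal L(\sigma_{n+1})$. By (3.3), its projection to $\mathcal Y$ is $\mathcal W$. ∎

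**Theorem 5.2.** *Let $n\ge1$ and $\sigma_n>\sigma_{n+1}$, and suppose that irreducible core problems with the given singular values exist. Let $h$ be the number of distinct values among $\sigma_1,\dots,\sigma_n$. All irreducible core problems over $\mathbb F$ with these singular values are TLS solvable if and only if at least one of the following holds.*

(a) *$\sigma_n'\ge\sigma_{n+1}$.*

(b) *At least $h-1$ of the multiplicities $r_j$ equal $d$.*

(c) *The numbers $\sigma_{n+1},\dots,\sigma_{n+d}$ take exactly two values, and at least $k-1$ of the multiplicities $\rho_i$ equal $d$.*

*Proof.* If (a) holds, no falling step precedes $q$, so $\mathcal V_q=\mathbb F^d$ and every core problem is solvable. Assume from now on that (a) fails. Then a falling step precedes $q$. Hence there are at least two low steps, and $\dim\mathcal V_j<d$ for $j\le q$.

*Sufficiency of* (b). A falling step of size $d$ directly follows a rising step that ends at $\mathbb F^d$. That rising step is neither low nor the last step, and there are only $h-1$ such rising steps. So each of them ends at $\mathbb F^d$ and is followed by a fall to $0$. Every $\mathcal V_j$ is therefore contained in $\mathcal W$ or equal to $\mathbb F^d$. Thus $\mathcal W\ne0$ is reducing, and irreducibility gives $\mathcal W=\mathbb F^d$.

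*Sufficiency of* (c). The low steps are $1$ and $q$. A rising step of size $d$ is not low, and it directly follows a falling step that comes after $q$ and ends at $0$. This accounts for all falling steps but one, so $q=3$. The space $\mathcal V_1\cap\mathcal V_3$ then contains $\mathcal V_2$ and lies in every other nonzero $\mathcal V_j$. It is a proper reducing subspace, so it vanishes for an irreducible problem. Hence $\dim\mathcal W=w_1+w_3=d$.

*Necessity.* Suppose that all irreducible problems are solvable. We proceed in three steps.

*Step 1. There is a splitting $\alpha=\beta+\gamma$ with $\beta\cdot\gamma=1$ and $p(\beta)\ne d_\beta$.*

Consider the pairs consisting of a hyperplane $\mathcal H\subset\mathbb F^d$ and a zigzag of type $\alpha$ with $\mathcal V_1,\dots,\mathcal V_q\subseteq\mathcal H$. They form an iterated Grassmann bundle. Compared with Lemma 2.5, the hyperplane adds $d-1$ dimensions, and each low step $j$ loses $w_j$. The dimension is therefore $\dim Z(\alpha)-1$.

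Almost every pair has $\mathcal W=\mathcal H$, because the vectors added at the low steps can be chosen independent until they span $\mathcal H$. Almost every pair also satisfies (Z1), because in that condition $\mathcal V_{j+1}$ is a freely chosen subspace of $\mathcal V_j$. Hence the set $\Theta$ of zigzags that satisfy (Z1) and $\dim\mathcal W=d-1$ has dimension at least $\dim Z(\alpha)-1$.

An irreducible member of $\Theta$ would satisfy (Z2), since $\bigcap_{j\ge1}\mathcal V_j$ is a proper reducing subspace. It would thus give an irreducible unsolvable core problem. So every member of $\Theta$ is reducible. For some splitting $\alpha=\beta+\gamma$, the orthogonal sums of types $\beta$ and $\gamma$ that lie in $\Theta$ therefore have dimension at least $\dim Z(\alpha)-1$. Since $\alpha$ is connected, Lemma 4.2 gives $\beta\cdot\gamma=1$.

If $p(\beta)=d_\beta$, then also $p(\gamma)=d_\gamma$. For almost every zigzag of either type, $\mathcal W$ would then be the whole space. The orthogonal sums in $\Theta$ would have dimension less than $\dim Z(\alpha)-1$. Hence $p(\beta)\ne d_\beta$ and $p(\gamma)\ne d_\gamma$.

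*Step 2. One of $d_\beta,d_\gamma$ equals one.*

Suppose not, so that $d\ge4$. For any splitting $\beta=\beta'+\beta''$, connectedness of $\alpha$ gives
$$2\le\beta'\cdot(\beta''+\gamma)+\beta''\cdot(\beta'+\gamma)=2\,\beta'\cdot\beta''+1 .$$
So $\beta$ is connected, and likewise $\gamma$. By Proposition 4.5 both are balanced, and hence $\beta^2,\gamma^2\ge0$.

Since $p(\beta)\ne d_\beta$, the two types are not proportional. By (4.3),
$$\frac{2}{d_\beta d_\gamma}>\frac{\beta^2}{d_\beta^2}+\frac{\gamma^2}{d_\gamma^2},$$
which is impossible if both $\beta^2$ and $\gamma^2$ are at least one. Say $\beta^2=0$. Then $\beta$ is exceptional and connected, so $d_\beta=2$.

Let $K_i$ be the set of steps at which $\beta$ has weight $i$. Then $|K_1|=4$, $|K_2|=k-1$, and
$$1=\alpha\cdot\beta=\sum_{j\in K_0}w_j+\sum_{j\in K_2}(d-w_j).$$
So exactly one step $j_0\notin K_1$ has $0<w_{j_0}<d$.

Each partition of $K_1$ into two pairs gives an identity of vectors $\beta=e_J+e_{J'}$, where $J$ and $J'$ consist of $K_2$ and one pair. As $\alpha$ is balanced, $\alpha\cdot e_J\in\{0,1\}$ for all six sets $J$. The four weights $w_j$, $j\in K_1$, therefore differ by at most one. There are two possibilities:

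- $j_0\in K_0$ and $w_{j_0}=1$. The four weights have sum $2d-1$, so each is at most $(d+1)/2$.
- $j_0\in K_2$ and $w_{j_0}=d-1$. The four weights have sum $2d+1$, so each is at least $(d-1)/2$.

In both, any three of the four weights have sum at least $3(d-1)/2$.

There are at least two low steps, and their weights are positive with sum $d$. They all lie in $K_1\cup\{j_0\}$, and we distinguish three cases.

- If at least three lie in $K_1$, then $d\ge3(d-1)/2$.
- If $j_0$ is low and lies in $K_2$, the other low step lies in $K_1$ and has weight one. Then $1\ge(d-1)/2$.
- Otherwise $p(\beta)$ is the number of low steps in $K_1$, and it is less than two because $p(\beta)\ne2$. The low steps are then $j_0\in K_0$ and one step of $K_1$, so $d\le1+(d+1)/2$.

Each case gives $d\le3$, a contradiction.

*Step 3. Condition* (b) *or* (c) *holds.*

By Step 2, we may take $\beta=e_J$. Then $\alpha\cdot e_J=e_J^2+\beta\cdot\gamma=0$, which gives
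$$\sum_{j\notin J}w_j=d,\qquad \sum_{j\in J}(d-w_j)=d .$$
The number $p=p(e_J)$ of low steps in $J$ is different from one.

If $p=0$, the $l-h$ low steps exhaust the first sum. There are $l-1$ steps outside $J$, so the other $h-1$ have weight zero. They are falling steps of size $d$, which is (b).

If $p\ge2$, the low steps in $J$ contribute at least $pd-d$ to the second sum. Hence $p=2$, there are no other low steps, and the other $k-1$ steps of $J$ have weight $d$. They are rising steps of size $d$, which is (c). ∎

**Corollary 5.3.** *Let $n,d\ge2$, and let the lists satisfy* (3.4) *with all multiplicities equal to one. An irreducible core problem with these singular values and no TLS solution exists if and only if $\sigma_n'<\sigma_{n+1}$.*

*Proof.* Irreducible problems exist by Corollary 4.7. Since $h=k=n\ge2$ and no multiplicity equals $d$, conditions (b) and (c) fail. ∎

**Example 5.4.** Let $n=d=2$ and $\sigma_4<\sigma'_2<\sigma_3<\sigma_1'<\sigma_2<\sigma_1$. Take two lines $\mathcal U,\mathcal U'$ that are neither equal nor orthogonal. The profile with successive values $0,\mathcal U,0,\mathcal U,0,\mathcal U',\mathbb F^2$ defines an irreducible core problem. It has no TLS solution, because $\mathcal W=\mathcal U$.

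Neither (b) nor (c) can be omitted from Theorem 5.2. The lists $\sigma=(5,4,3,1)$, $\sigma'=(2)$ satisfy only (b). The lists $\sigma=(5,4,3,3,1,1)$, $\sigma'=(2,2)$ satisfy only (c). Both admit irreducible problems by Corollary 4.7.

## 6. Conclusions

The profile represents a core problem by a step function in the space of right-hand sides. It separates the singular values, which locate the jumps, from the subspaces, which determine the components. This yields the least number of irreducible components compatible with the singular values of $A$ and $[B\mid A]$, over both fields. When $\sigma_n>\sigma_{n+1}$, it also yields all lists for which irreducibility implies TLS solvability.

Two questions are left open. Theorem 5.2 does not cover the case $\sigma_n=\sigma_{n+1}$, in which the finer solvability classes studied in [8] appear. Moreover, the proof of Lemma 3.4 is topological, so it gives no algorithm for computing a core problem from its profile.
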